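# Graph Matching with Vertex Features: The Computational Threshold for Every Feature Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Two correlated networks are usually aligned by using both their edges and features attached to their vertices. Features are known to make efficient alignment possible even when the edge correlation $\rho$ tends to zero. It has remained open how informative they must be.

We answer this question up to logarithmic factors, in the low-degree model of computation, for correlated Gaussian matrices and dense Erdős–Rényi graphs on $n$ vertices. The feature distribution is arbitrary and enters through one number, $\Lambda=\mathbb E\min(L,n)$, where $L$ is the likelihood ratio of the features of a matched pair. If $\rho^2\Lambda\ge C\log^2 n$, two matrix multiplications recover the matching exactly. If $\rho^2\Lambda D^4\log^2 n\to0$ and $\Lambda=o(n/\log n)$, then every estimator of degree $D$ in the edges has vanishing correlation with the matching. This holds even with unlimited computation on the features.

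For high dimensional Gaussian features and binary attributes we obtain an explicit phase diagram. It contains a region where the two sources fail separately and succeed together.

## 1 Introduction

Graph matching is the task of finding the hidden correspondence between the vertices of two correlated networks. In applications the vertices also carry features, such as user profiles or protein sequences. The features are often too weak to identify a vertex, yet they make the alignment much easier to compute. A basic theoretical issue is to determine when this happens.

Without features, the problem has a large statistical-computational gap. For correlated Gaussian matrices, exhaustive search recovers the matching once $\rho^2\ge(4+\epsilon)\log n/n$ (Ganassali, 2022; Wu et al., 2022). The known polynomial time methods need $\rho$ bounded away from zero (Mao et al., 2023; Ding and Li, 2025). Ding et al. (2025) gave low-degree evidence that detecting the correlation is hard. Li (2025) transferred such evidence to recovery under a hardness conjecture.

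With features, information limits were studied by Dai et al. (2019) for features alone, and by Zhang et al. (2024) and Yang and Chung (2025) for features and edges together. Efficient methods are known when some matched pairs, called seeds, are revealed (Mossel and Xu, 2020), and when the vertices have binary attributes (Wang et al., 2024b). The closest work to ours is Wang et al. (2024a). By counting small trees, they showed that binary attributes permit exact recovery in polynomial time even for polynomially small $\rho$.

These algorithmic results are sufficient conditions for particular kinds of features. To our knowledge, no matching computational lower bound was known for attributed graphs.

We consider the following model. A permutation $\pi$ of $[n]$ is drawn uniformly. Given $\pi$, the pairs

$$
(x_i,y_{\pi(i)}),\quad i\in[n],\qquad\qquad (A_{ij},B_{\pi(i)\pi(j)}),\quad i<j, \tag{1}
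$$

are all independent. We observe the features $x,y$ and the symmetric matrices $A,B$, whose diagonals are zero.

The two entries of an edge pair have mean zero, variance one and correlation $\rho\in(0,1)$. In the *Gaussian model* they are jointly Gaussian. In the *Erdős–Rényi model* they are standardized Bernoulli$(q)$ variables, with $q\le 1/2$. We set $q=1$ in the Gaussian model.

Each feature pair has a law $P$, which may depend on $n$ in any way. Let $Q$ be the product of its two marginals. Our only assumption is that the likelihood ratio $L=dP/dQ$ exists. Define

$$
\Lambda=\mathbb E_P\min(L,n). \tag{2}
$$

Revealing $s$ seeds gives $\Lambda=s+1$, so we call $\Lambda$ the *effective number of seeds*.

The model raises several questions. For which $P$ and $\rho$ can $\pi$ be found efficiently? Does the statistical-computational gap survive when features are present? Is the answer determined by the mutual information of the features?

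**Our Contributions.**

(i) We prove an information lower bound for matching from features alone. If $\Lambda=o(n/\log n)$, no method matches a constant fraction of the vertices (Theorem 2.1).

(ii) Our main result is a computational lower bound for the combined data (Theorem 2.2). Low-degree estimators still fail when $\rho^2\Lambda$ is below an inverse polylogarithm. The bound concerns recovery itself, uses no conjecture, and holds for every $P$ and every edge density.

(iii) We show that a simple scheme recovers $\pi$ exactly when $\rho^2\Lambda\ge C\log^2n$ and $q\ge\rho$ (Theorem 3.1). The threshold is therefore $\rho^2\Lambda=1$, up to logarithmic factors.

Table 1 lists the resulting thresholds. It uses the function

$$
\psi(\beta)=\begin{cases}2\beta, & 0<\beta\le 1/3,\\[2pt] 1-\dfrac{(1-\beta)^2}{4\beta}, & 1/3\le\beta<1.\end{cases} \tag{3}
$$

| Features | $\Lambda$ | Critical $\rho^2$, up to $n^{o(1)}$ |
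|---|---|---|
| None | $1$ | $1$ |
| $s$ seeds | $s+1$ | $1/(s+1)$ |
| A shared label, uniform on $n^\beta$ values | $n^{\beta}$ | $n^{-\beta}$ |
| Many weak Gaussian or binary features, with mutual information $\beta\log n$ | $n^{\psi(\beta)+o(1)}$ | $n^{-\psi(\beta)}$ |

*Table 1: Computational thresholds for several feature distributions.*

The last two rows have the same mutual information, but $\psi(\beta)>\beta$. So mutual information does not determine the computational value of features.

**Notation.** We encode $\pi$ by the matrix $v$ with entries $v_{ia}=\mathbb 1\{\pi(i)=a\}$, which we also view as a vector in $\mathbb R^{n^2}$. We write $L_{ia}=L(x_i,y_a)$. For vectors, matrices and tensors, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the entrywise inner product and norm. For a random variable, $\|W\|_{L^k}=(\mathbb E|W|^k)^{1/k}$. Entropy $H$ and mutual information $I$ are in nats. The letters $C,c$ denote positive absolute constants, and $n\ge2$.

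Since $\mathbb E_P[1/\min(L,n)]\le1+1/n$, Jensen's inequality gives $\Lambda\ge1/2$.

## 2 Theoretical Results

This section presents the two lower bounds. Proofs are in the appendices.

We use the low-degree framework for estimation of Schramm and Wein (2022), with an enlarged class of estimators. An estimator $f\in\mathbb R^{n\times n}$ has *edge degree $D$* if each entry is a polynomial of degree at most $D$ in $(A,B)$, whose coefficients are arbitrary measurable functions of all the features. Define

$$
\mathrm{Corr}_D=\sup_f\frac{\mathbb E\langle f,v\rangle}{\sqrt{n\,\mathbb E\|f\|^2}}\in[0,1], \tag{4}
$$

where $f$ ranges over such estimators with $0<\mathbb E\|f\|^2<\infty$.

The smallest mean squared error in this class is $n(1-\mathrm{Corr}_D^2)$. Thus $\mathrm{Corr}_D\to0$ means that asymptotically nothing in the class improves on the estimator $f=0$.

### 2.1 Information Lower Bound (Features Only)

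The estimators of edge degree zero are exactly those that ignore the graphs.

**Theorem 2.1.** *For every feature law $P$,*

$$
\mathrm{Corr}_0^2\le C\,\frac{\Lambda\log n}{n}.
$$

*In particular, any matching computed from the features alone is correct on an expected fraction at most $\sqrt{C\Lambda\log n/n}$ of the vertices.*

### 2.2 Computational Lower Bound (Features and Edges)

**Theorem 2.2.** *Consider the Gaussian model, or the Erdős–Rényi model with any $q\le1/2$. For every feature law $P$, every $\rho\in(0,1)$ and every $D\ge1$,*

$$
\mathrm{Corr}_D^2\le C\left(\frac{\Lambda\log n}{n}+\rho^2\Lambda\,D^4\log^2n\right).
$$

For example, suppose that $\Lambda\le n^{1-\epsilon}$ and $\rho^2\Lambda\le n^{-\epsilon}$. Then all estimators of edge degree $n^{\epsilon/5}$ fail.

The next proposition evaluates $\Lambda$ for the examples in Table 1.

**Proposition 2.3.**

*(a) Suppose that with probability $s/n$, where $s\le n-1$, a matched pair shares a uniform identifier from $[n^3]$, and otherwise both features are blank. Then $\Lambda=s+1$.*

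*(b) If a matched pair shares a uniform label from $[\ell]$, with $\ell\le n$, then $\Lambda=\ell$.*

*(c) Suppose the features consist of $d$ independent coordinate pairs with correlation $\eta$, either standard jointly Gaussian or with uniform marginals on $\{\pm1\}$. If $\eta\to0$ and $d\eta^2/2=(\beta+o(1))\log n$ with $\beta\in(0,1)$, then $\Lambda=n^{\psi(\beta)+o(1)}$.*

We make three remarks on Theorem 2.2.

**Statistical-computational gap.** In the Gaussian model, exhaustive search succeeds for $\rho^2\ge 5\log n/n$. Hence the gap persists on the whole range $1/n\ll\rho^2\ll1/\Lambda$, up to logarithmic factors. It closes only when $\Lambda$ is nearly of order $n$.

**Scope of the bound.** The class in (4) contains counts of subgraphs with arbitrary feature-dependent weights. It also contains power iterations initialized at the exact posterior mean given the features. Failure of this class is evidence of hardness, but it is not a proof for all polynomial time algorithms. General conjectures of that form have counterexamples (S. Mao, 2026), and we assume none.

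**Idea of the proof.** Cumulant bounds are available for uniform permutations (Even et al., 2025). Given general features, however, the law of $\pi$ is a weighted distribution on perfect matchings with no evident independence structure. We avoid cumulants as follows.

1. We replace the two graphs by a spiked matrix $Y=\sqrt\lambda\,vv^\top+Z$, with $\lambda=8D\rho^2$.
2. We reveal extra information in rounds. One kind of hint forces the posterior to satisfy a Brascamp–Lieb inequality. Another exposes $Y$ in the direction of the current posterior mean.
3. An entropy argument shows that, after all these hints, the expected squared norm of the posterior mean is only $O(\Lambda\log n)$.
4. When the rounds stop, the unexposed block of $Y$ looks like pure noise to polynomials of degree $D$.

The adaptive exposure of $Y$ is the conditioning technique of Bolthausen (2014). Decomposing a measure into concentrated pieces at a small entropy cost is an idea found in Austin (2018) and Eldan (2020).

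## 3 A Matching Scheme

**Preliminaries.** Suppose some pairs $(j,b)$ are known to be matched. The sum of $A_{ij}B_{ab}$ over these seeds tends to be large when $\pi(i)=a$. When no pair is known, the features can still screen the candidate pairs by assigning them weights.

Propagating a similarity matrix through the two graphs in this way is a familiar operation. It underlies IsoRank (Singh et al., 2008) and matching from noisy seeds (Lubars and Srikant, 2018). We show that with suitable weights, a single step reaches the threshold of Theorem 2.2.

### 3.1 The Scheme

We assume that $L$ can be evaluated efficiently.

> **Algorithm 1**
>
> **Input:** features $x,y$ and standardized matrices $A,B$.
>
> **Step I: Features.** Set $w_{jb}=\min(L_{jb}/n,\,1)$ for all $j,b\in[n]$.
>
> **Step II: Edges.** Compute $S=AwB$.
>
> **Output:** $\hat\pi(i)=\arg\max_aS_{ia}$ for each $i$.

The true pairs have total expected weight $\Lambda$. Clipping the weights at one ensures that $\mathbb E\|w\|^2\le2\Lambda$. The score of a true pair thus has mean about $\rho\Lambda$. For $q\ge\rho$, the scores fluctuate on the scale $\sqrt\Lambda$.

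### 3.2 Recovery Guarantees

**Theorem 3.1.** *Let $\Gamma=\rho\min(\rho,q)\Lambda$.*

*(a) If $\Gamma\ge C\log^2n$, then Algorithm 1 outputs $\pi$ with probability $1-o(1)$.*

*(b) If $\Gamma/\log^4n\to\infty$, then $\mathrm{Corr}_D\to1$ for $D=2\lceil2\log n\rceil$.*

When $q\ge\rho$ we have $\Gamma=\rho^2\Lambda$. Part (b) then shows that the transition takes place within the class covered by the lower bound. Combining the three theorems with Proposition 2.3 gives the following phase diagram.

**Corollary 3.2.** *Take the features of Proposition 2.3(c), and let $\rho^2=n^{-\gamma}$ with $\gamma\in(0,1)$. Suppose that $q\ge\rho$.*

1. *The features alone cannot match a constant fraction of the vertices. For some $\delta>0$, polynomials of degree $n^\delta$ in the graphs alone have vanishing correlation with $v$.*
2. *If $\gamma<\psi(\beta)$, Algorithm 1 recovers $\pi$ exactly with probability $1-o(1)$.*
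3. *If $\gamma>\psi(\beta)$, then $\mathrm{Corr}_{D}\to0$ for $D=\lfloor n^\delta\rfloor$ and some $\delta>0$.*

The claim about the graphs alone is Theorem 2.2 with $\Lambda=1$.

## 4 Summary and Discussion

For dense graph matching, arbitrary vertex features have the same low-degree threshold as $\Lambda=\mathbb E_P\min(L,n)$ seeds, up to logarithmic factors. One propagation step attains this threshold.

The analysis has three limitations. First, hardness is proved for estimators of low edge degree, and not for all efficient algorithms. Second, the logarithmic slack means that we say nothing about constant $\rho$, where sharp constants matter. Third, the lower bound holds at every edge density, but we match it only for $q\ge\rho$. The threshold for sparser graphs remains open.

## Appendix A: Auxiliary Lemmas

The first two lemmas collect standard facts.

**Lemma A.1** (see Boucheron et al., 2013). *Let $k\ge2$.*

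*(a) If $\mathbb Ee^{tW}\le e^{st^2}$ for all $|t|\le1/2$, then $\mathbb EW^2\le2s$ and $\|W\|_{L^k}\le C(\sqrt{ks}+k)$.*

*(b) If the $W_j$ are independent and centered, with $|W_j|\le b$, then $\|\sum_jW_j\|_{L^k}\le C\big((k\sum_j\mathbb EW_j^2)^{1/2}+kb\big)$.*

*(c) If $W$ is a convex $\kappa$-Lipschitz function of independent variables bounded by $b$, then $\|W-\mathbb EW\|_{L^k}\le C\kappa b\sqrt k$.*

*(d) If $g$ is a standard Gaussian vector, then $\|g^\top Mg-\operatorname{tr}M\|_{L^k}\le C(\sqrt k\|M\|+k\|M\|_{\rm op})$.*

**Lemma A.2** (see Janson, 1997; Price, 1958). *Let $f$ be a polynomial of degree at most $D$, and let $G\sim\mathcal N(\mu,\Sigma)$.*

*(a) With $T_k=\mathbb E\nabla^kf(G)$, we have $\mathbb Ef(G)^2=\sum_{k\ge0}\langle T_k,\Sigma^{\otimes k}T_k\rangle/k!$.*

*(b) If $\Sigma=I$, then $\mathbb E\|\nabla^kf(G)\|^2\le D^k\,\mathbb Ef(G)^2$.*

*(c) The mean $\mathbb Ef(G)$ is a polynomial of degree at most $D/2$ in $\Sigma$. For $i\ne j$, its derivative in the variable $\Sigma_{ij}=\Sigma_{ji}$ is $\mathbb E\,\partial_i\partial_jf(G)$.*

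For $p\in(0,1)$ define $\omega(p)=p\log(1/p)/(1-p)$, and put $\omega(1)=1$. The inequalities $1-p\le\log(1/p)\le(1-p)/p$ give

$$
p\le\omega(p)\le1,\qquad \omega(p)\le p\log(e/p)\le p\log n+1/n. \tag{5}
$$

The last step is the tangent bound at $p=1/n$.

The next lemma uses the random-order argument of Radhakrishnan (1997). Closely related forms appear in Cuckler and Kahn (2009) and Anari and Rezaei (2019).

**Lemma A.3.** *Let $\pi$ be any random permutation of $[n]$, and let $m_{ia}=\mathbb P(\pi(i)=a)$. Then*

$$
H(\pi)\le\sum_iH(\pi(i))-n+\sum_i\mathbb E\,\omega(m_{i\pi(i)}).
$$

*Proof.* Draw independent uniform variables $\tau_1,\dots,\tau_n\in[0,1]$, independent of $\pi$. Expose the values $\pi(i)$ in decreasing order of $\tau_i$.

When $i$ is reached, the set of unused values $\{\pi(j):\tau_j\le\tau_i\}$ is known. Predict $\pi(i)$ by the row $m_{i\cdot}$, restricted to this set and normalized. Entropy is at most cross-entropy, so the chain rule gives

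$$
H(\pi)\le\sum_i\mathbb E\log\frac{\sum_{j:\tau_j\le\tau_i}m_{i\pi(j)}}{m_{i\pi(i)}}.
$$

Condition on $\pi$ and on $\tau_i=u$, and write $p=m_{i\pi(i)}$. The numerator has mean $p+(1-p)u$. The claim follows from Jensen's inequality and the identity $\int_0^1\log(p+(1-p)u)\,du=\omega(p)-1$. ∎

Call a law $\nu$ on permutations *regular* if, for all positive functions $f_1,\dots,f_n$,

$$
\mathbb E_\nu\prod_if_i(\pi(i))\le\prod_i\big(\mathbb E_\nu f_i(\pi(i))^2\big)^{1/2}. \tag{6}
$$

The uniform law is regular (Carlen et al., 2006). The dual form of (6) is an entropy inequality (Carlen and Cordero-Erausquin, 2009), also known as entropic independence (Anari et al., 2022). The convex envelope argument below is of the type used by Anantharam et al. (2013).

**Lemma A.4.** *For any random permutation $\pi$ there is a finitely valued random variable $U$, jointly distributed with $\pi$, with two properties. Every conditional law of $\pi$ given $U$ is regular, and*

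$$
\sum_iI(\pi(i);U)\ge2I(\pi;U). \tag{7}
$$

*Proof.* For a law $\nu$ with marginals $\nu_i$, put $\Phi(\nu)=\sum_iH(\nu_i)-2H(\nu)$. Among all ways of writing the law of $\pi$ as a finite mixture, choose one that minimizes the average of $\Phi$ over the components. A minimizer exists by Carathéodory's theorem and compactness.

Let $U$ be the index of the component. Comparison with the trivial mixture gives (7).

Now let $\nu$ be a component of positive weight, and let $\nu'\ll\nu$. For small $\epsilon>0$ we may split it as

$$
\nu=\epsilon\nu'+(1-\epsilon)\nu'',\qquad \nu''=\nu-\tfrac{\epsilon}{1-\epsilon}(\nu'-\nu).
$$

By minimality, $\Phi(\nu)\le\epsilon\Phi(\nu')+(1-\epsilon)\Phi(\nu'')$. The function $\Phi$ is differentiable at $\nu$ within the set of laws supported on the support of $\nu$. Letting $\epsilon\to0$ gives $\Phi(\nu')\ge\Phi(\nu)+\langle\nabla\Phi(\nu),\nu'-\nu\rangle$. This says that

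$$
\sum_i\mathrm{KL}(\nu_i'\|\nu_i)\le2\,\mathrm{KL}(\nu'\|\nu).
$$

Applying the Gibbs variational formula twice,

$$
\begin{aligned}
\log\mathbb E_\nu\prod_if_i&=\max_{\nu'}\Big[\sum_i\mathbb E_{\nu_i'}\log f_i-\mathrm{KL}(\nu'\|\nu)\Big]\\
&\le\frac12\sum_i\max_{\nu_i'}\Big[\mathbb E_{\nu'_i}\log f_i^2-\mathrm{KL}(\nu_i'\|\nu_i)\Big]=\frac12\sum_i\log\mathbb E_{\nu}f_i^2 .
\end{aligned}
$$

Hence $\nu$ is regular. ∎

The proof minimizes a continuous function over a compact set of mixtures with a bounded number of components. By measurable selection, the minimizer can be chosen as a Borel function of the law of $\pi$. We fix such a choice.

The last lemma bounds low-degree correlation when overlaps are small. Its first step is the Jensen argument of Schramm and Wein (2022).

**Lemma A.5.** *Let $(v,X)$ be a finitely valued pair of random vectors, and let $(v',X')$ be an independent copy. Let $Z$ be a standard Gaussian vector, independent of $(v,X)$. Suppose that $\|\langle X,X'\rangle\|_{L^{2D}}\le1/(4D)$. Then every vector-valued polynomial $f$ of degree at most $D$ satisfies*

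$$
\big(\mathbb E\langle f(X+Z),v\rangle\big)^2\le25\,\|\langle v,v'\rangle\|_{L^2}\;\mathbb E\|f(X+Z)\|^2 .
$$

*Proof.* Let $s^2=\mathbb E\|f(Z)\|^2$. Taylor's formula reads

$$
f(X+Z)=\sum_{k\le D}\frac1{k!}\nabla^kf(Z)[X^{\otimes k}].
$$

For $k\le D$ we have $\|\mathbb EX^{\otimes k}\|^2=\mathbb E\langle X,X'\rangle^k\le(4D)^{-k}$. Jensen's inequality in $X$, the triangle inequality and Lemma A.2(b) give

$$
\big(\mathbb E\|f(X+Z)\|^2\big)^{1/2}\ge\big(\mathbb E_Z\|\mathbb E_Xf(X+Z)\|^2\big)^{1/2}\ge s-s\sum_{k\ge1}\frac{2^{-k}}{k!}=(2-\sqrt e)\,s.
$$

Next, by Cauchy–Schwarz,

$$
\|\mathbb E\,v\otimes X^{\otimes k}\|^2=\mathbb E\big[\langle v,v'\rangle\langle X,X'\rangle^k\big]\le\|\langle v,v'\rangle\|_{L^2}(4D)^{-k}.
$$

The same expansion therefore gives $|\mathbb E\langle f(X+Z),v\rangle|\le\sqrt e\,s\,\|\langle v,v'\rangle\|_{L^2}^{1/2}$. Finally, $\sqrt e/(2-\sqrt e)<5$. ∎

## Appendix B: Proofs of the Lower Bounds

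For $\lambda>0$, consider the auxiliary $n^2\times n^2$ matrix

$$
Y=\sqrt\lambda\,vv^\top+Z. \tag{8}
$$

The entries of $Z$ are independent standard Gaussians, independent of $(\pi,x,y)$. The matrix $Z$ is not symmetrized.

### B.1 From two graphs to one spiked matrix

**Lemma B.1.** *Suppose that $\rho\le1/2$ and $\rho D\le1$, and set $\lambda=8D\rho^2$. There is a linear map $f\mapsto\tilde f$, from polynomials of degree at most $D$ in $(A,B)$ to polynomials of degree at most $D$ in $Y$, such that for every $\pi$,*

$$
\mathbb E[\tilde f(Y)\mid\pi]=\mathbb E[f(A,B)\mid\pi],\qquad \mathbb E[\tilde f(Y)^2\mid\pi]\le e^3\,\mathbb E[f(A,B)^2\mid\pi].
$$

*Proof.* We first treat the Gaussian model. View $A$ and $B$ as standard Gaussian vectors indexed by unordered pairs. Given $\pi$, their cross-covariance is

$$
K_{\{i,j\},\{a,b\}}=\rho\,(v_{ia}v_{jb}+v_{ib}v_{ja}).
$$

This is $\rho$ times a permutation matrix, so the joint covariance is at least $(1-\rho)I\succeq I/2$.

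Let $F(K)$ be the mean of $f$, as a function of a general cross-covariance $K$. By Lemma A.2(c), $F$ is a polynomial of degree at most $D/2$, and $\nabla^kF=\mathbb E\nabla_A^k\nabla_B^kf$.

In Lemma A.2(a), replace the covariance by $I/2$. Keep only the derivatives with $k$ indices in $A$ and $k$ indices in $B$, which can be interleaved in $\binom{2k}k$ ways. Since $k!\le D^k$ for $k\le D$,

$$
\mathbb E[f^2\mid\pi]\ge\sum_k\frac{4^{-k}}{(2k)!}\binom{2k}{k}\|\nabla^kF(K)\|^2\ge\sum_k\frac{(4D)^{-k}}{k!}\|\nabla^kF(K)\|^2. \tag{9}
$$

For $i<j$ and $a<b$ put

$$
\hat K_{\{i,j\},\{a,b\}}=\frac{\rho}{\sqrt\lambda}\,\big(Y_{ia,jb}+Y_{ib,ja}\big).
$$

Then $\hat K$ equals $K$ plus independent Gaussian noise of variance $2\rho^2/\lambda=1/(4D)$ in each entry.

Gaussian smoothing is a degree-preserving linear bijection on polynomials. So there is a polynomial $\tilde f$ of $\hat K$ whose mean is $F(K)$ for every $K$. By Lemma A.2(a), its second moment is the right side of (9). This proves the Gaussian case, with constant $1$ in place of $e^3$.

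In the Erdős–Rényi model each variable takes two values, so we may first reduce $f$ to a multilinear polynomial. We compare it with the same polynomial in the Gaussian model.

Given $\pi$, group the variables into independent matched pairs $(\xi_e,\xi'_e)$. The vector $\chi_e=(\xi_e,\xi_e',\xi_e\xi_e'-\rho)$ is centered in both models. We can write

$$
f=\sum_{|J|\le D}\Big\langle T_J,\bigotimes_{e\in J}\chi_e\Big\rangle ,
$$

with coefficient tensors $T_J$ that are the same in both models. Hence $f$ has mean $T_\emptyset$ in both. Its second moment is $\sum_J\langle T_J,\mathrm{Cov}(\chi)^{\otimes J}T_J\rangle$.

In the Gaussian model, $\mathrm{Cov}(\chi)\preceq(1+\rho)I$. A standardized Bernoulli variable satisfies $\xi^2=1+\zeta\xi$, with $\zeta=(1-2q)/\sqrt{q(1-q)}$. So in the Erdős–Rényi model,

$$
\mathrm{Cov}(\chi)=\mathrm{diag}(1-\rho,\,1-\rho,\,1-\rho^2)+\rho\,(1,1,\zeta)^\top(1,1,\zeta)\succeq(1-\rho)I. \tag{10}
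$$

The Gaussian second moment is thus at most $\big(\frac{1+\rho}{1-\rho}\big)^D\le e^{3\rho D}\le e^3$ times the Erdős–Rényi one. Applying the Gaussian case completes the proof. ∎

### B.2 Revealing information in rounds

Fix any $\lambda>0$. Call row $i$ *heavy* if $L_{i\pi(i)}>n$, and *light* otherwise. Let $\mathcal G_0$ be the $\sigma$-field generated by the features and by the set of pairs $\{(i,\pi(i)): i\text{ heavy}\}$.

Starting from $\mathcal G_0$, we reveal further information and grow a subspace $V\subseteq\mathbb R^{n^2}$. Initially $V=\{0\}$. We write $\Pi$ and $\Pi^\perp$ for the projections onto the current $V$ and $V^\perp$. Put

$$
R=(1+\sqrt{3\log n})^2 .
$$

Round $t=1,2,\dots$ has three steps.

**(a) Regularize.** Apply Lemma A.4 to the current posterior of $\pi$. Reveal the resulting variable $U_t$, drawn given $\pi$ with fresh randomness. Let $m_t$ be the new posterior mean of $v$. If $\|\Pi^\perp m_t\|^2\le R$, then *stop*.

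**(b) Query.** Round the entries of $m_t$ down to multiples of $1/n$, obtaining $\bar m_t$. Reveal $\langle v,\bar m_t\rangle$. Since $\|m_t-\bar m_t\|\le1<\sqrt R$, the vector $\Pi^\perp\bar m_t$ is nonzero. Let $u_t$ be its normalization, and enlarge $V$ by $u_t$. If now $2\lambda\|\Pi v\|^2>1$, then *abort*.

**(c) Expose.** Reveal $Yu_t$, $Y^\top u_t$ and $\Pi\tilde g_t$, where $\tilde g_t$ is a fresh standard Gaussian vector.

By induction, $\Pi v$ is known after each step (b), so the decision to abort uses only revealed information. Each query raises $\dim V$, so the process ends within $n^2+1$ rounds. We pad it with empty steps to make its length deterministic. Let $\mathcal G$ be the final $\sigma$-field, and let $m=\mathbb E[v\mid\mathcal G]$.

Define $\sigma_t=\sqrt{2\lambda}\,\langle v,u_t\rangle$ if step (c) of round $t$ is performed, and $\sigma_t=0$ otherwise. This number is known before step (c). The vectors $u_t$ are orthonormal, so the abort rule ensures that $\sum_t\sigma_t^2\le1$.

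**Lemma B.2.**

*(i) At the start of each round, and on stopping, the matrix $Y-\Pi^\perp Y\Pi^\perp$ is known. Given $\pi$ and the revealed information, $\Pi^\perp Z\Pi^\perp$ is a standard Gaussian on $V^\perp\otimes V^\perp$.*

*(ii) Step (c) amounts to revealing $O_t=\sigma_tv+g_t$, together with further noise. Here $g_t$ is standard Gaussian and independent of $\pi$ and the past. The further noise is independent of $(\pi,O_t)$ given the past.*

*Proof.* We argue by induction. Steps (a) and (b) reveal only functions of $\pi$, the past and fresh randomness. They do not change the conditional law of the unexposed block.

Let $\Pi$ refer to the enlarged space. The old unexposed block splits into four orthogonal, and hence conditionally independent, Gaussian components:

$$
u_t^\top Zu_t,\qquad \Pi^\perp Zu_t,\qquad \Pi^\perp Z^\top u_t,\qquad \Pi^\perp Z\Pi^\perp .
$$

Given $\pi$, step (c) reveals the first three and nothing about the fourth. It also makes $\Pi Y$ and $Y\Pi$ known. This proves (i).

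For (ii), set

$$
O_t=\tfrac1{\sqrt2}\,\Pi^\perp(Y+Y^\top)u_t+\sigma_t\Pi v+\Pi\tilde g_t .
$$

This vector has the stated form. The rest of what is newly revealed consists of $u_t^\top Zu_t$ and $\Pi^\perp(Z-Z^\top)u_t$. These are independent of $(\pi,O_t)$ given the past. ∎

### B.3 The revealed information is weak

**Proposition B.3.** *For every $\lambda>0$, we have $\mathbb E\|m\|^2\le C\Lambda\log n$.*

*Proof.* The proof has five steps.

**Step 1: completing the Gaussian observations.** After the process ends, reveal one more vector $O_*=\sigma_*v+g_*$, where $\sigma_*^2=1-\sum_t\sigma_t^2$ and $g_*$ is fresh. Call the resulting $\sigma$-field $\mathcal G^+$, and let $m^+=\mathbb E[v\mid\mathcal G^+]$. Put

$$
\theta=\sum_t\sigma_tO_t+\sigma_*O_* .
$$

Then $\theta-v=\sum_t\sigma_tg_t+\sigma_*g_*$. The coefficients are predictable, and their squares sum to one. For each fixed vector $z$, the partial products of the factors

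$$
\exp\big(\mathrm i\sigma_t\langle z,g_t\rangle+\sigma_t^2\|z\|^2/2\big)
$$

form a bounded martingale, conditionally on $(\pi,x,y)$. It follows that $\theta-v$ is a standard Gaussian vector, independent of $(\pi,x,y)$.

Define

$$
\Omega=\sum_i\mathbb E\,\omega(m^+_{i\pi(i)})\le n .
$$

By Jensen's inequality and (5),

$$
\mathbb E\|m\|^2\le\mathbb E\|m^+\|^2=\sum_i\mathbb E\,m^+_{i\pi(i)}\le\Omega. \tag{11}
$$

It therefore suffices to bound $\Omega$.

**Step 2: the initial entropies.** Define a $\mathcal G_0$-measurable matrix $r$ as follows. In a heavy row, $r_{ia}=v_{ia}$. In a light row, $r_{ia}=\bar L_{ia}/n$, where $\bar L=L\,\mathbb 1\{L\le n\}$.

In both cases $r_{i\pi(i)}=\min(L_{i\pi(i)}/n,1)$. An unmatched feature pair has law $Q$, and $\mathbb E_QL=1$. Thus

$$
\sum_i\mathbb E\,r_{i\pi(i)}=\Lambda,\qquad \mathbb E\sum_i\sum_{a\ne\pi(i)}r_{ia}\le n. \tag{12}
$$

Let $h=\sum_i\mathbb E\log(1/r_{i\pi(i)})$. This is finite because $\mathbb E_P[1/L]\le1$. We claim that

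$$
\sum_iH(\pi(i)\mid\mathcal G_0)\le h+\Lambda,\qquad H(\pi\mid\mathcal G_0)\ge h-n-\Lambda. \tag{13}
$$

For the first inequality, apply $\log z\le z-1$ to the ratio of $r_{i\pi(i)}$ to the posterior probability of $\pi(i)$. This ratio has expectation at most $\mathbb E\sum_ar_{ia}$. Now sum over $i$ and use (12).

For the second, let $\alpha=P(L\le n)$, so that $n(1-\alpha)\le\Lambda$. The case $\alpha=0$ is trivial. Let $n'\sim\mathrm{Bin}(n,\alpha)$ be the number of light rows.

Given the heavy pairs, the rest of $\pi$ is a uniform bijection, and the remaining matched feature pairs have density $\bar L/\alpha$ with respect to $Q$. Let $\mathcal Z$ be the permanent of $\bar L$ on the remaining rows and columns. The posterior probability of $\pi$ is $\prod_{i\text{ light}}\bar L_{i\pi(i)}/\mathcal Z$. Hence

$$
H(\pi\mid\mathcal G_0)=h+\mathbb E\log(\mathcal Z/n^{n'}).
$$

Given the heavy pairs, the remaining features have density $\mathcal Z/(n'!\,\alpha^{n'})$ with respect to independent draws from the marginals of $P$. The logarithm of this density has nonnegative mean, since that mean is a KL divergence. Using $n'!\ge(n'/e)^{n'}$, the convexity of $z\log z$, and $\alpha\log\alpha\ge\alpha-1$, we get

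$$
\mathbb E\log\frac{\mathcal Z}{n^{n'}}\ge\mathbb E\Big[n'\log\frac{\alpha n'}{en}\Big]\ge n\alpha\log\frac{\alpha^2}{e}\ge-n-n(1-\alpha).
$$

This proves (13).

**Step 3: the cost of the queries.** The *cost* of a step is the mutual information between $\pi$ and what the step reveals, given the past. Let $J_a$ and $J_b$ be the total costs of steps (a) and (b).

Comparing $O_t$ with pure noise shows that its cost is at most $n\,\mathbb E\sigma_t^2/2$. So the Gaussian observations, including $O_*$, cost at most $n/2$ in total. By (13) and the chain rule,

$$
H(\pi\mid\mathcal G^+)\ge h-n-\Lambda-n/2-J_a-J_b. \tag{14}
$$

A query has at most $n^2+1\le n^3$ possible answers. If $T$ is the number of queries, then $J_b\le3\log n\cdot\mathbb ET$.

Put $m_0=\bar m_0=0$. At the start of round $t$ we have $\bar m_{t-1}\in V$. If that round makes a query, then

$$
\sqrt R<\|\Pi^\perp m_t\|\le\|m_t-\bar m_{t-1}\|\le\|m_t-m_{t-1}\|+1,
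$$

and so $\|m_t-m_{t-1}\|^2>3\log n$. The posterior means $m_1,m_2,\dots$ form a martingale that is closed by $m^+$. Together with (11), this gives

$$
J_b\le\mathbb E\sum_t\|m_t-m_{t-1}\|^2\le\mathbb E\|m^+\|^2\le\Omega. \tag{15}
$$

**Step 4: the cost of regularization.** For a $\sigma$-field $\mathcal H$, define the total correlation

$$
\mathrm{TC}(\mathcal H)=\sum_iH(\pi(i)\mid\mathcal H)-H(\pi\mid\mathcal H).
$$

By (13), $\mathrm{TC}(\mathcal G_0)\le n+2\Lambda$. By Lemma A.3 applied to the final posterior, $\mathrm{TC}(\mathcal G^+)\ge n-\Omega$.

Revealing a variable $W$ decreases $\mathrm{TC}$ by $\sum_iI(\pi(i);W)-I(\pi;W)$, where all terms are conditional on the past. There are three kinds of steps.

- By (7), a step (a) decreases $\mathrm{TC}$ by at least its cost.
- A step (b) increases $\mathrm{TC}$ by at most its cost.
- A Gaussian observation $O$ does not increase $\mathrm{TC}$. Given the past and $\pi$, its rows are independent, and row $i$ depends only on $\pi(i)$. Hence $I(\pi;O)\le\sum_iI(\pi(i);O_{i\cdot})\le\sum_iI(\pi(i);O)$.

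Summing over the steps gives $J_a-J_b\le\Omega+2\Lambda$. With (15), we obtain

$$
J_a+J_b\le3\Omega+2\Lambda. \tag{16}
$$

**Step 5: closing the bound.** Define the $\mathcal G^+$-measurable matrix $r^+_{ia}=r_{ia}e^{\theta_{ia}-1/2}$. By Step 1 and (12),

$$
\sum_i\mathbb E\,r^+_{i\pi(i)}=e\Lambda,\qquad \mathbb E\sum_{i,a}r^+_{ia}\le n+e\Lambda,\qquad \sum_i\mathbb E\log\frac1{r^+_{i\pi(i)}}=h-\frac n2 .
$$

Let $z_i=r^+_{i\pi(i)}/m^+_{i\pi(i)}$. Conditioning on $\mathcal G^+$ shows that $\sum_i\mathbb Ez_i\le n+e\Lambda$. By Lemma A.3, (14) and (16),

$$
\sum_i\mathbb E\log\frac1{z_i}=h-\frac n2-\sum_iH(\pi(i)\mid\mathcal G^+)\le\Omega+\Lambda+J_a+J_b\le4\Omega+3\Lambda .
$$

Adding these two estimates,

$$
\sum_i\mathbb E\,[z_i-1-\log z_i]\le4\Omega+6\Lambda .
$$

The function $z-1-\log z$ is nonnegative, and it is at least $8$ when $z\le e^{-9}$. So the expected number of rows with $z_i\le e^{-9}$ is at most $\Omega/2+\Lambda$. Each such row contributes at most one to the sum defining $\Omega$.

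In every other row, $m^+_{i\pi(i)}\le e^9r^+_{i\pi(i)}$. By (5), these rows contribute at most $e^{10}\Lambda\log n+1$ in expectation. Thus

$$
\Omega\le\Omega/2+\Lambda+e^{10}\Lambda\log n+1 .
$$

Since $\Omega$ is finite and $\Lambda\ge1/2$, we conclude that $\Omega\le C\Lambda\log n$. ∎

### B.4 Proof of Theorem 2.1

Let $f$ depend only on the features. Then $f$ is $\mathcal G$-measurable, so

$$
\mathbb E\langle f,v\rangle=\mathbb E\langle f,m\rangle\le\sqrt{\mathbb E\|f\|^2\;\mathbb E\|m\|^2}.
$$

Proposition B.3 gives the first claim. For the second, take $f$ to be the matrix of the estimated matching, which has $\|f\|^2=n$. ∎

### B.5 Proof of Theorem 2.2

Since $\Lambda\ge1/2$ and $\mathrm{Corr}_D\le1$, we may assume that

$$
\rho^2D^4\log^2n\le c_0 \tag{17}
$$

for a small absolute constant $c_0$. In particular, Lemma B.1 applies with $\lambda=8D\rho^2$.

Let $f$ have edge degree $D$. Apply Lemma B.1 to each entry, for each value of the features. Given $\pi$, the features are independent of $(A,B)$ and of $Y$. We obtain an estimator $\tilde f$ of degree at most $D$ in $Y$, with feature-dependent coefficients, such that

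$$
\mathbb E\langle\tilde f,v\rangle=\mathbb E\langle f,v\rangle,\qquad\mathbb E\|\tilde f\|^2\le e^3\,\mathbb E\|f\|^2. \tag{18}
$$

Run the process of Section B.2. Put $M=c_1/(\lambda D^2)$, where $c_1\le1/2$ is a small absolute constant. Define the $\mathcal G$-measurable event $\mathcal E=\{\|m\|^2\le M\}$.

If the process aborts, then $\|m\|^2\ge\|\Pi m\|^2=\|\Pi v\|^2>1/(2\lambda)\ge M$. So on $\mathcal E$ the process stops in a step (a). The posterior is then regular, and $\|\Pi^\perp m\|^2\le R$.

Condition on $\mathcal G$, on the event $\mathcal E$. Let $v,v'$ be independent draws from the posterior, and let

$$
N=\langle v,v'\rangle=\sum_i\mathbb 1\{\pi(i)=\pi'(i)\}.
$$

Apply (6) first to $\pi$ and then to $\pi'$. For every real $t$,

$$
\mathbb Ee^{tN}\le\prod_i\Big(1+(e^{2t}-1)\sum_am_{ia}^2\Big)^{1/2}\le\exp\Big(\tfrac12(e^{2t}-1)\|m\|^2\Big).
$$

Hence $\mathbb Ee^{t(N-\|m\|^2)}\le e^{2t^2\|m\|^2}$ for $|t|\le1/2$. Each row of $m$ sums to one, so $\|m\|\ge1$. Lemma A.1(a) now yields

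$$
\|N\|_{L^2}\le3\|m\|^2,\qquad\big\|N-\|m\|^2\big\|_{L^{4D}}\le C(\sqrt{DM}+D). \tag{19}
$$

By Lemma B.2(i), $\tilde f$ is conditionally a polynomial of degree at most $D$ in $X+\Pi^\perp Z\Pi^\perp$, where $X=\sqrt\lambda\,(\Pi^\perp v)(\Pi^\perp v)^\top$. The noise is standard Gaussian and independent of $v$. Since $\Pi v=\Pi v'=\Pi m$,

$$
\langle X,X'\rangle=\lambda\big(N-\|\Pi m\|^2\big)^2=\lambda\big(N-\|m\|^2+\|\Pi^\perp m\|^2\big)^2 .
$$

By (19) and (17),

$$
D\,\|\langle X,X'\rangle\|_{L^{2D}}\le C\lambda D\,(DM+D^2+R^2)\le C'(c_1+c_0)\le\tfrac14,
$$

provided $c_0$ and $c_1$ are small enough.

We may therefore use Lemma A.5 on $\mathcal E$. Off $\mathcal E$ we use Cauchy–Schwarz with $\|v\|^2=n$. Together these give

$$
\mathbb E[\langle\tilde f,v\rangle\mid\mathcal G]^2\le\big(75\|m\|^2+n\mathbb 1_{\mathcal E^c}\big)\,\mathbb E[\|\tilde f\|^2\mid\mathcal G].
$$

Take square roots, average, and apply Cauchy–Schwarz and (18). Since $\mathbb P(\mathcal E^c)\le\mathbb E\|m\|^2/M$, Proposition B.3 gives

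$$
\mathrm{Corr}_D^2\le e^3\Big(\frac{75}n+\frac1M\Big)\mathbb E\|m\|^2\le C\Lambda\log n\,\Big(\frac1n+\rho^2D^3\Big).
$$

This implies the stated bound. ∎

## Appendix C: Analysis of the Matching Scheme

We begin with a moment bound for the scores.

**Lemma C.1.** *Let $(\xi_j,\xi'_j)$ be independent edge pairs from either model, with correlations $\rho_j\in[0,\rho]$. Let $u$ be a square matrix with entries in $[0,1]$, whose row and column sums are at most $\kappa$, where $\kappa\ge1$. Then for $k\ge2$,*

$$
\Big\|\sum_{j,b}u_{jb}\xi_j\xi'_b-\sum_j\rho_ju_{jj}\Big\|_{L^k}\le C\Big(\sqrt{k(1+\rho/q)}\,\|u\|+\frac{k\kappa}q\Big).
$$

*Proof.* The bounds on the row and column sums imply $\|u\|_{\rm op}\le\kappa$. In the Gaussian model the joint covariance is at most $2I$, and the claim follows from Lemma A.1(d).

In the Erdős–Rényi model every variable is bounded by $q^{-1/2}$. By (10), $\mathrm{Var}(\xi_j\xi_j')\le1+\rho\zeta^2\le1+\rho/q$. Lemma A.1(b) therefore handles the terms with $j=b$.

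The sum of the remaining terms equals

$$
4\,\mathbb E_J\sum_{j\in J,\,b\notin J}u_{jb}\xi_j\xi'_b ,
$$

where $J$ is a uniformly random set of indices. It suffices to bound the inner sum for each fixed $J$. Its variables are independent. Let $u^J$ be the submatrix involved.

Condition on the $\xi'_b$ with $b\notin J$. Each entry of $u^J\xi'$ is at most $\kappa q^{-1/2}$ in absolute value. By Lemma A.1(b), the conditional $L^k$ norm is at most $C(\sqrt k\,\|u^J\xi'\|+k\kappa/q)$.

The function $\|u^J\xi'\|$ is convex and $\kappa$-Lipschitz in $\xi'$, and its mean is at most $\|u\|$. By Lemma A.1(c), its $L^k$ norm is at most $\|u\|+C\kappa\sqrt{k/q}$. Combining the estimates proves the lemma. ∎

### C.1 Proof of Theorem 3.1

By symmetry we condition on $\pi$ being the identity. Let $\mathcal F$ be the event that $\|w\|^2\le\Lambda\log n$ and that all row and column sums of $w$ are at most $\kappa=3+3\log n$. This event depends only on the features.

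Since $w\le\min(L/n,1)$ and $n\,\mathbb E_Pw=\Lambda$,

$$
\mathbb E\|w\|^2\le n\,\mathbb E_Pw+n^2\,\mathbb E_Q[wL/n]=2\Lambda .
$$

Given $x_j$, the off-diagonal entries of row $j$ are independent, lie in $[0,1]$, and have total mean at most one. By Chernoff's bound, their sum exceeds $2+3\log n$ with probability at most $n^{-3}$. The same holds for columns. Hence

$$
\mathbb P(\mathcal F^c)\le2/\log n+2/n^2 .
$$

Condition on features in $\mathcal F$. We apply Lemma C.1 to

$$
S_{ia}=\sum_{j\ne i,\,b\ne a}w_{jb}A_{ij}B_{ab}.
$$

- If $a=i$, pair $A_{ij}$ with $B_{ij}$. The conditional mean is $\rho(\operatorname{tr}w-w_{ii})$.
- If $a\ne i$, pair $A_{ia}$ with $B_{ai}$, and pair $A_{ij}$ with $B_{aj}$ for $j\notin\{i,a\}$. Only the first pair is correlated, so the conditional mean is $\rho w_{ai}\le\rho$.

The trace of $w$ is a sum of independent variables in $[0,1]$, with total mean $\Lambda$. By Lemma A.1(b), $\|\operatorname{tr}w-\Lambda\|_{L^k}\le C(\sqrt{k\Lambda}+k)$.

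Take $k=2\lceil2\log n\rceil$, and define

$$
\Delta_{ia}=\mathbb 1_{\mathcal F}\Big(\frac{S_{ia}}{\rho\Lambda}-v_{ia}\Big).
$$

We have $(1+\rho/q)/(\rho^2\Lambda)\le2/\Gamma$ and $\Gamma\le\rho q\Lambda\le\Lambda$. The estimates above therefore give

$$
\varepsilon:=\max_{i,a}\|\Delta_{ia}\|_{L^k}\le C\Big(\frac{\log n}{\sqrt\Gamma}+\frac{\log^2n}{\Gamma}\Big).
$$

For part (a), a large enough constant in the assumption makes $\varepsilon\le1/(2e)$. Markov's inequality gives $\mathbb P(|\Delta_{ia}|\ge1/2)\le e^{-k}\le n^{-4}$. By a union bound, with probability $1-o(1)$ all true scores exceed $\rho\Lambda/2$ and all false scores are below it. On this event $\hat\pi=\pi$.

For part (b), the assumption gives $k\varepsilon\to0$. The estimator

$$
f_{ia}=\mathbb 1_{\mathcal F}\,\big(S_{ia}/(\rho\Lambda)\big)^{k/2}
$$

has edge degree $k$. A false pair has $\mathbb Ef_{ia}^2\le\varepsilon^k$. For a true pair, expand $(1+\Delta_{ii})^{k/2}-1$ and apply Minkowski's inequality. We obtain

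$$
\mathbb E\|f-v\|^2\le n^2\varepsilon^k+n\big((1+\varepsilon)^{k/2}-1\big)^2+n\,\mathbb P(\mathcal F^c)=o(n).
$$

Hence $\mathrm{Corr}_k\to1$. ∎

## Appendix D: Proof of Proposition 2.3

In part (a), a pair with an identifier has $L=n^4/s\ge n$. A blank pair has $L=1/(1-s/n)\le n$. The two cases contribute $s$ and $1$ to $\Lambda$. In part (b), $L=\ell$ almost surely under $P$.

For part (c), we first compute the moments of $L$. For one Gaussian coordinate pair, the log-likelihood ratio under $P$ has the law of $-\frac12\log(1-\eta^2)+\eta gg'$, where $g,g'$ are independent standard Gaussians. So for $|t\eta|<1$,

$$
\mathbb E_PL^t=(1-\eta^2)^{-dt/2}(1-t^2\eta^2)^{-d/2}.
$$

For binary coordinates, $L$ is a product of $d$ factors $1\pm\eta$, and

$$
\mathbb E_PL^t=\Big(\tfrac12(1+\eta)^{1+t}+\tfrac12(1-\eta)^{1+t}\Big)^d .
$$

In both cases $\mathbb E_PL^t=n^{\beta(t+t^2)+o(1)}$ for every fixed real $t$.

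For the upper bound, use $\min(L,n)\le n^{1-t}L^t$ with $t=\min\{1,(1-\beta)/(2\beta)\}$. This gives $\Lambda\le n^{\psi(\beta)+o(1)}$.

For the lower bound, apply the Gärtner–Ellis theorem. The variable $\log L/\log n$ satisfies a large deviation principle with speed $\log n$ and rate function $(z-\beta)^2/(4\beta)$. Restricting the expectation (2) to shrinking neighborhoods of $z=\min(3\beta,1)$ gives

$$
\Lambda\ge n^{\,z-(z-\beta)^2/(4\beta)-o(1)}=n^{\psi(\beta)-o(1)} .
$$

The two bounds agree. ∎
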